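\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\En}{\mathcal{E}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{A $d\log d$ lower bound on the entropic burn-in of random-walk Metropolis for every target density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the random-walk Metropolis (RWM) algorithm that hold for every target density on $\R^d$ and every symmetric increment distribution. From the worst initial law with density at most $e^d$ relative to the target, order $d\log d$ iterations are needed to bring the relative entropy below one. This rate is attained. For each $k$, the chain also has at least $(cd/k)^k$ linearly independent modes with relaxation time at least $cd/k$. Both results extend to reversible chains whose displacement carries bounded mutual information about the current state. The method also gives a sharp entropy power inequality for dependent vectors in terms of their maximal correlation. Whether the $d\log d$ bound holds for RWM in total variation is left open.
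\end{abstract}

\section{Introduction}

Among Markov chain Monte Carlo (MCMC) methods, the random-walk Metropolis (RWM) algorithm asks the least of its user. For a target $P^d(\dif x)=p^d(x)\dif x$ on $\R^d$, it draws $w$ from a symmetric increment distribution $\Gamma^d$ and moves from $x$ to $x+w$ with probability
\begin{align*}
\min\{1,\ p^d(x+w)/p^d(x)\}.
\end{align*}
The law $\Gamma^d$ is at our disposal. So, in effect, is the shape of the target, since we may change variables before running the chain. How fast can the algorithm be made?

The known answers concern particular targets. \citet{RGG} found the time scale $d$ for smooth product targets and normal increments. In fixed dimension, heavy-tailed increments can improve polynomial convergence rates \citep{JR}. \citet{Kamatani} optimised over all increment distributions in high dimension. He showed that none beats the rate $d$ for the normal target, and that none beats $d^{2-\epsilon}$ for heavy-tailed normal scale mixtures. For smooth strongly log-concave targets with bounded condition number, \citet{ALPW} proved that suitably scaled normal increments give a spectral gap of order $1/d$. They also obtained a $\chi^2$ mixing time $O(d\log d)$ from initial laws with density $e^{O(d)}$. For the same targets, \citet{PZ} bounded the gap of algorithms with $N$ normal proposals by $O((\log N+\log d)^2/d)$.

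Here we assume nothing about the target except that it has a density, and we go beyond the slowest mode. For the RWM algorithm our results read as follows.

\begin{theorem}\label{thm:intro}
For each $d$, let $P^d$ be any probability measure with a density on $\R^d$, let $\Gamma^d$ be any symmetric law, and let $K_d$ be the RWM kernel.
\begin{enumerate}
\item[(i)] If $\alpha(d)=o(d\log d)$, there are initial laws $\nu^d\le e^dP^d$ such that
\begin{align*}
\KL\bigl(\nu^dK_d^{\alpha(d)}\,\big|\,P^d\bigr)=d^{1-o(1)}\quad(d\to\infty).
\end{align*}
\item[(ii)] For $d\ge6$ and $k\in\mathbb{N}$, the spectral subspace of $I-K_d$ for the interval $[0,45k/d]$ has dimension at least $\frac1{32}\left(\frac{d}{32k}\right)^k$.
\end{enumerate}
\end{theorem}

By (i), the order $d\log d$ of \citet{ALPW} cannot be improved by any increment distribution or reparametrisation, on any target. By (ii), no polynomial number of control variates improves the worst-case rate $d$ of ergodic averages. Neither statement follows from a bound on the spectral gap. For example, a chain that mixes instantly inside each of two cells of equal mass, and switches cells at rate $1/d$, has one slow mode and burn-in $O(d)$.

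The only property of the algorithm that we use, besides reversibility, is that the displacement $X_1-X_0$ says little about $X_0$. For RWM, their mutual information is at most one bit. From a bound $\kappa$ on this information we construct a vector-valued statistic that behaves like the coordinates of an Ornstein--Uhlenbeck process. It is sub-Gaussian, its total variance is at least of order $d$, and it moves at speed about $4\kappa/d$. Its components are the score functions of the target smoothed at many scales. The constant $4$ is sharp.

The construction adapts the proof of the entropy power inequality by \citet{Stam} and \citet{Blachman}, with correlated noise in place of independent noise. Maximal correlation was applied to score functions by \citet{Courtade}, for sums of independent variables. Appendix \ref{sec:epi} gives the resulting entropy power inequality for dependent vectors. The closest analogue of Theorem \ref{thm:intro}(i) that we know is the $n\log n$ lower bound of \citet{HS} for single-site dynamics on bounded-degree graphs with $n$ vertices. That bound is in total variation and relies on the sites being updated one at a time. Ours is in relative entropy; see Section \ref{sec:attain} for this restriction.

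We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Euclidean norms and inner products, $N_d(\mu,\Sigma)$ for the normal law, $P(f)=\int f\dif P$ and $x^+=\max\{x,0\}$. Shannon entropy, differential entropy, mutual information and relative entropy are $H$, $h$, $I(\cdot\,;\cdot)$ and $\KL(\cdot|\cdot)$, with natural logarithms. The letters $c,C$ denote positive universal constants, which we have not optimised. The index $d$ is dropped from now on.

\section{Preliminary}

\subsection{Assumption for the target distribution and the algorithm}

Let $K$ be a Markov kernel on $\R^d$ with invariant law $P$, and let $(X_m)_m$ be the corresponding chain. Unless stated otherwise, $X_0\sim P$.

\begin{assumption}\label{ass}
The law $P$ has a Lebesgue density, $K$ is $P$-reversible, and $\kappa>0$ satisfies
\begin{align*}
I(X_0;X_1-X_0)\le\kappa .
\end{align*}
\end{assumption}

\begin{lemma}\label{lem:info}
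Suppose that $X_1-X_0$ is a function of $(\xi,J)$, where $\xi$ is independent of $X_0$ and $J$ is discrete. Then $I(X_0;X_1-X_0)\le H(J|\xi)$.
\end{lemma}

\begin{proof}
We have $I(X_0;X_1-X_0)\le I(X_0;\xi,J)=I(X_0;J|\xi)\le H(J|\xi)$.
\end{proof}

This covers the following reversible algorithms.
\begin{enumerate}
\item[(a)] RWM has $\kappa=\log2$. Here $\xi$ is the increment and $J$ is the acceptance indicator.
\item[(b)] An algorithm that selects one of $X_0+W_1,\dots,X_0+W_N$ has $\kappa=\log N$, provided that $(W_1,\dots,W_N)$ is independent of $X_0$. Their joint law and the selection rule are arbitrary, and rejection corresponds to $W_1=0$. Random-walk multiple-try algorithms are of this form.
\item[(c)] Suppose that the displacement is computed from independent random numbers and the answers to $q$ yes-or-no questions on average. Then $\kappa=q\log2$, because given $\xi$ the answer strings form a prefix code. An example is slice sampling by stepping out and shrinkage \citep{Neal} along an independent random direction.
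\end{enumerate}

\subsection{Burn-in and slow modes for high dimensional MCMC}

For a square integrable function $F$ with values in a Hilbert space, let
\begin{align*}
\En(F)=\tfrac12\E\|F(X_1)-F(X_0)\|^2=P(\langle F,(I-K)F\rangle).
\end{align*}
The spectral gap $\mathrm{Gap}(K)$ is the infimum of $\En(f)$ over real $f$ with $P(f)=0$ and $P(f^2)=1$.

\begin{definition}
For $B\ge1$, the burn-in time is
\begin{align*}
T(B)=\inf\Bigl\{n\ge0;\ \sup_{\nu\le BP}\KL(\nu K^n|P)\le1\Bigr\},
\end{align*}
where $\nu$ runs over probability measures. The number of slow modes $\mathcal N(s)\in\mathbb N\cup\{\infty\}$ is the rank of the spectral projection $\Pi_s=1_{[0,s]}(I-K)$ on $L^2(P)$.
\end{definition}

The restriction $\nu\le BP$ is needed to make the question meaningful. A Metropolis chain started at a point typically keeps an atom there, and its relative entropy is then infinite at all times.

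\section{Main results}

\subsection{A slow sub-Gaussian statistic}

The lower bounds all come from the next proposition. The facts on Gaussian smoothing that it uses are proved in Appendix \ref{sec:smooth}.

\begin{proposition}\label{prop:F}
Suppose that Assumption \ref{ass} holds, $0<\gamma\le1$ and $\kappa<\frac d2\log\frac2{2-\gamma}$. Then there are $l\in\mathbb N$ and $F:\R^d\to\R^l$ such that $V:=P(\|F\|^2)\in(0,\infty)$,
\begin{align}
&P\bigl(e^{\langle\theta,F\rangle}\bigr)\le e^{\|\theta\|^2/2}\quad(\theta\in\R^l),\label{eq:subg}\\
&\En(F)\le\gamma V,\qquad V\ge\frac12\Bigl(d-\frac{4\kappa}\gamma\Bigr).\label{eq:slow}
\end{align}
The condition on $\kappa$ holds whenever $\kappa\le d\gamma/4$.
\end{proposition}

\begin{proof}
Put $\rho=1-\gamma$ and $a=1-\gamma/2=(1+\rho)/2$. The last sentence follows from $\log(1/a)>\gamma/2$.

Let $\xi,\zeta\sim N_d(0,I_d)$ be independent of each other and of the chain. Set
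\begin{align*}
Z_0=\sqrt a\,\xi-\sqrt{1-a}\,\zeta,\qquad Z_1=\sqrt a\,\xi+\sqrt{1-a}\,\zeta .
\end{align*}
These are standard normal vectors with correlation $\rho$. For $t>0$ let $Y_i=X_i+\sqrt tZ_i$ $(i=0,1)$, and let $s_t$ be the gradient of the logarithm of their common density. Define
\begin{align*}
&\Psi(t)=I(Y_0;Y_1-Y_0),&&F_t(x)=\E[s_t(x+\sqrt tZ_0)],\\
&J_t=\E\|s_t(Y_0)\|^2,&&C_t=\E\langle s_t(Y_0),s_t(Y_1)\rangle .
\end{align*}
By Lemma \ref{lem:score}(i), $P(\|F_t\|^2)\le J_t\le d/t$. Write $\Delta=X_1-X_0$.

\begin{enumerate}
\item[(a)] We claim that for $0<t_0<t_1$,
\begin{align}\label{eq:flow}
\Psi(t_1)\le\kappa+\frac12\int_{at_0}^{t_0}J_t\,\dif t+\frac1{4a}\int_{t_0}^{t_1}(C_t-\rho J_t)\,\dif t .
\end{align}
Assume first that $P$ has bounded support. Since $Y_1-Y_0$ is a function of $(\zeta,\Delta)$, at $t=t_0$ we have
\begin{align*}
\Psi(t_0)&\le I(Y_0;\zeta)+I(Y_0;\Delta|\zeta)\\
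&=h(Y_0)-h(X_0+\sqrt{at_0}\,\xi)+I(X_0+\sqrt{at_0}\,\xi;\Delta).
\end{align*}
By de Bruijn's identity (\ref{eq:bruijn}) and data processing, this is at most the sum of the first two terms on the right of (\ref{eq:flow}). Lemma \ref{lem:stam}(i) with $a_0=a_1=1$ gives $\Psi'(t)\le(C_t-\rho J_t)/(4a)$, and the claim follows.

For general $P$, condition $(X_0,X_1)$ on $A_R=\{\|X_0\|\le R,\|X_1\|\le R\}$. The conditioned pair is exchangeable, and its information $\kappa_R$ between $X_0$ and $\Delta$ satisfies
\begin{align*}
\mathbb P(A_R)\,\kappa_R\le I(X_0;\Delta|1_{A_R})\le\kappa+H(1_{A_R}).
\end{align*}
So $\limsup_{R\to\infty}\kappa_R\le\kappa$. The smoothed scores converge pointwise and, for fixed $t$, have bounded fourth moments by Lemma \ref{lem:score}(i). Hence the conditioned versions of $J_t$ and $C_t$ converge to $J_t$ and $C_t$, and they are bounded by $d/t$. Mutual information is lower semicontinuous under weak convergence, so (\ref{eq:flow}) passes to the limit.

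\item[(b)] As $t_0\to0$, the first integral in (\ref{eq:flow}) vanishes by Lemma \ref{lem:score}(ii). This is where the density of $P$ is used. As $t\to\infty$, $(Y_0,Y_1)/\sqrt t$ converges to $(Z_0,Z_1)$, so that
\begin{align*}
\liminf_{t\to\infty}\Psi(t)\ge I(Z_0;\zeta)=\frac d2\log\frac1a .
\end{align*}
By Lemma \ref{lem:stam}(ii),
\begin{align*}
C_t-\rho J_t\le e(t):=\gamma P(\|F_t\|^2)-\En(F_t).
\end{align*}
Therefore
\begin{align*}
\int_0^\infty e(t)^+\dif t\ge2a\Bigl(d\log\frac1a-2\kappa\Bigr)>a(d\gamma-4\kappa)^+ .
\end{align*}
Let $S=\{t\in[t_0,t_1];\ e(t)>0\}$, and regard $F=(F_t)_{t\in S}$ as a square integrable map into $L^2(S;\R^d)$. If $t_0$ is small and $t_1$ is large, then
\begin{align}\label{eq:strict}
\gamma P(\|F\|^2)-\En(F)=\int_Se(t)\,\dif t>a(d\gamma-4\kappa)^+ .
\end{align}

\item[(c)] Let $\nu$ have a bounded density with respect to $P$. Let $\nu_t=\nu*N_d(0,tI_d)$ have score $s_t^\nu$. Since $\nu_t(s_t^\nu)=0$, we have $\nu(F_t)=\nu_t(s_t-s_t^\nu)$. Lemma \ref{lem:score}(iii) then gives
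\begin{align*}
\|\nu(F)\|^2\le\int_0^\infty\nu_t(\|s_t-s_t^\nu\|^2)\,\dif t\le2\KL(\nu|P).
\end{align*}
By the Gibbs variational principle, with $\nu$ running over such laws,
\begin{align*}
\log P\bigl(e^{\langle\theta,F\rangle}\bigr)=\sup_\nu\{\langle\theta,\nu(F)\rangle-\KL(\nu|P)\}\le\|\theta\|^2/2 .
\end{align*}
\end{enumerate}
Finally, project $F$ onto a finite-dimensional subspace large enough to preserve the strict inequality (\ref{eq:strict}). Then (\ref{eq:subg}) holds by (c), and (\ref{eq:slow}) follows from (\ref{eq:strict}) and $a\ge1/2$.
\end{proof}

\subsection{Optimality for the spectrum}

The eigenfunctions of an Ornstein--Uhlenbeck process are polynomials. Here normalised tensor powers of $F$ take their place. We will twice use the identity
\begin{align}\label{eq:polar}
\|ru-r'u'\|^2=(r-r')^2+2rr'(1-\langle u,u'\rangle)
\end{align}
for unit vectors $u,u'$ and $r,r'\ge0$.

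\begin{theorem}\label{thm:spec}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\kappa<\frac d2\log2$, then $\mathrm{Gap}(K)\le2(1-e^{-2\kappa/d})\le4\kappa/d$.
\item[(ii)] If $\kappa\le d/8$, then for all $k\in\mathbb N$ and $0<\epsilon\le1/2$,
\begin{align*}
\mathcal N\Bigl(\frac{4k\kappa}{(1-\epsilon)^4d}\Bigr)\ge\frac1{32}\Bigl(\frac{\epsilon^3d}{4k}\Bigr)^k .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:subg}), $P(F)=0$. Thus $\mathrm{Gap}(K)\le\gamma$ for every $\gamma$ allowed in Proposition \ref{prop:F}, which is (i).

For (ii), take $\gamma=4\kappa/((1-\epsilon)d)\le1$, so that $V\ge\epsilon d/2$. Put $R=\|F\|$, $b=\epsilon\sqrt V$ and
\begin{align*}
G=(R-b)^+(F/R)^{\otimes k}.
\end{align*}
The triangle inequality gives $P(\|G\|^2)\ge(1-\epsilon)^2V$. By (\ref{eq:polar}) and $1-z^k\le k(1-z)$ for $|z|\le1$,
\begin{align*}
\En(G)\le k\En(F)\le k\gamma(1-\epsilon)^{-2}P(\|G\|^2).
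\end{align*}
Let $s=k\gamma(1-\epsilon)^{-3}$, and let $\Pi_s$ act on each component of $G$. Markov's inequality for the spectral measure of $G$ yields
\begin{align*}
P(\|\Pi_sG\|^2)\ge\epsilon P(\|G\|^2)\ge\epsilon V/4 .
\end{align*}

Let $A$ be the operator on $L^2(P)$ with kernel $\langle G(x),G(y)\rangle$. Then
\begin{align*}
P(\|\Pi_sG\|^2)=\mathrm{tr}(\Pi_sA)\le\mathcal N(s)^{1/2}\|A\|_{\mathrm{HS}} .
\end{align*}
By (\ref{eq:subg}), $P(\langle\theta,F\rangle^{2k})\le2^{k+1}k!\,\|\theta\|^{2k}\le2(2k)^k\|\theta\|^{2k}$. Hence
\begin{align*}
\|A\|_{\mathrm{HS}}^2\le\iint_{R(y)>b}\frac{\langle F(x),F(y)\rangle^{2k}}{b^{2k-2}R(y)^{2k-2}}P(\dif x)P(\dif y)\le\frac{2(2k)^kV}{b^{2k-2}} .
\end{align*}
Combining these bounds, $\mathcal N(s)\ge\frac1{32}(\epsilon^2V/(2k))^k$, and (ii) follows.
\end{proof}

Theorem \ref{thm:intro}(ii) is the case $\kappa=\log2$, $\epsilon=1/2$. The consequence for ergodic averages is as follows.

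\begin{corollary}
Suppose that Assumption \ref{ass} holds. Let $g_1,\dots,g_M\in L^2(P)$ have mean zero, and let $M+1<\mathcal N(s)$. There is $f$ with $P(f)=0$ and $P(f^2)=1$ such that, for all $n\ge1$ and all $g$ in the span of $g_1,\dots,g_M$,
\begin{align*}
\E\Bigl[\Bigl(\frac1n\sum_{m=0}^{n-1}(f-g)(X_m)\Bigr)^2\Bigr]\ge1-ns .
\end{align*}
In particular, for RWM with $M\le d^{O(1)}$ and $n=o(d)$, the worst-case mean squared error is at least $1-o(1)$.
\end{corollary}

\begin{proof}
Take a unit vector $f$ in the range of $\Pi_s$ that is orthogonal to $1,g_1,\dots,g_M$. Then $\Pi_s(f-g)$ has norm at least one. The left-hand side is the integral of $n^{-2}\sum_{0\le i,j<n}\lambda^{|i-j|}$ against the spectral measure of $f-g$ for $K$. This integrand is at least $(1-n(1-\lambda))^+$ on $[-1,1]$, which gives the inequality. For the last claim, use Theorem \ref{thm:intro}(ii) with a large fixed $k$.
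\end{proof}

\subsection{Optimality for the burn-in}

We want to start the chain where $F$ is large in a given direction. The obstacle is that the variance of $F$ might come from a set too small to be charged substantially by any admissible initial law. The next proposition deals with this by removing such sets. It combines the dyadic truncation familiar from capacitary inequalities with a pruning argument of the kind used for expander graphs.

\begin{proposition}\label{prop:G}
Suppose that Assumption \ref{ass} holds with $\log2\le\kappa\le d/24$. Let $\gamma=24\kappa/d$ and $\max\{4,\log d\}\le\beta\le d$. There is $G:\R^d\to\R^l$ with $\|G\|\le1$ such that, for $\mu=P(\|G\|=1)$,
\begin{align}
&\mu\ge e^{-2\beta},\qquad P(G\ne0)\le75\mu,\qquad\En(G)\le76\gamma\mu,\label{eq:G1}\\
&P\bigl(e^{\langle\theta,G\rangle}\bigr)\le151\,e^{64\|\theta\|^2/\beta}\quad(\|\theta\|\le\beta).\label{eq:G2}
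\end{align}
\end{proposition}

\begin{proof}
Put $\delta=e^{-\beta}$, so that $\delta\le\gamma$ and $75\delta^2\le2\delta$. Let $\mathcal C$ be the class of measurable $\psi:\R^d\to[0,1]$ with
\begin{align*}
\gamma^{-1}\En(\psi)+P(\psi>0)\le75P(\psi=1).
\end{align*}
\begin{enumerate}
\item[(a)] Suppose that some $\psi\in\mathcal C$ has $P(\psi=1)\in[\delta^2,2\delta]$. Then $G=\psi$ satisfies (\ref{eq:G1}). It also satisfies (\ref{eq:G2}), since $P(e^{\theta\psi})\le1+150\delta e^\beta$ for $|\theta|\le\beta$. Assume from now on that there is no such $\psi$.

\item[(b)] Let $\mathcal C_0=\{\psi\in\mathcal C;\ P(\psi=1)<\delta^2\}$, which contains $0$. The limit $\psi$ of an increasing sequence in $\mathcal C_0$ lies in $\mathcal C$ and has
\begin{align*}
P(\psi=1)\le P(\psi>0)\le75\delta^2\le2\delta .
\end{align*}
By (a) it lies in $\mathcal C_0$. Starting from $\psi_1=0$, choose $\psi_{i+1}\ge\psi_i$ in $\mathcal C_0$ with $P(\psi_{i+1})$ within $1/i$ of the supremum over such choices. The limit $\psi$ is a maximal element of $\mathcal C_0$, up to null sets. Put $A=\{\psi=1\}$, so that $P(A)<\delta^2$.

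\item[(c)] Let $P'=P(\cdot|A^c)$, and modify $K$ by rejecting all moves into $A$. The new chain is $P'$-reversible, with Dirichlet form
\begin{align*}
\En'(f)=\frac1{2P(A^c)}\E\bigl[\|f(X_1)-f(X_0)\|^21_{\{X_0,X_1\notin A\}}\bigr].
\end{align*}
Its displacement is a function of $\Delta=X_1-X_0$ and one further bit, and $I(X_0;\Delta|1_A(X_0))\le\kappa$. So it satisfies Assumption \ref{ass} with $\kappa/P(A^c)+\log2\le3\kappa$. Apply Proposition \ref{prop:F} to it. We obtain $F$ that satisfies (\ref{eq:subg}) under $P'$, with $V=P'(\|F\|^2)\ge d/4$ and $\En'(F)\le\gamma V$.

\item[(d)] Put $R=\|F\|$ and, for $j\in\mathbb Z$,
\begin{align*}
G_j=\min\{(2^{-j}R-1)^+,1\}\,F/R ,
\end{align*}
with $G_j=0$ where $R=0$. The numbers $2^j\|G_j\|$ are nondecreasing functions of $R$ whose sum is $R$. So (\ref{eq:polar}) gives $\sum_j4^j\En'(G_j)\le\En'(F)$, and
\begin{align*}
\sum_j4^j\{\gamma^{-1}\En'(G_j)+P'(G_j\ne0)\}\le V+\frac43V .
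\end{align*}
On the other hand, considering the $j$ with $2^{j+1}\le R<2^{j+2}$,
\begin{align*}
\sum_{j:\,4^j\ge V/32}4^jP'(\|G_j\|=1)\ge\frac1{16}P'\bigl(R^21_{\{R^2\ge V/2\}}\bigr)\ge\frac V{32}.
\end{align*}
Since $32\cdot7/3<75$, some $j$ with $4^j\ge V/32\ge d/128$ satisfies
\begin{align}\label{eq:piece}
\gamma^{-1}\En'(G_j)+P'(G_j\ne0)<75P'(\|G_j\|=1).
\end{align}
Let $G=G_j1_{A^c}$. Then $\mu>0$ and $P(G\ne0)\le75\mu$. On $A^c$ we have $|\langle\theta,G\rangle|\le2^{-j}|\langle\theta,F\rangle|$. Hence $P(e^{\langle\theta,G\rangle})\le2e^{64\|\theta\|^2/d}$, which implies (\ref{eq:G2}).

\item[(e)] Let $\tilde\psi=\max\{\psi,\|G\|\}$. For $x,y\notin A$,
\begin{align*}
|\tilde\psi(x)-\tilde\psi(y)|^2\le|\psi(x)-\psi(y)|^2+\|G(x)-G(y)\|^2 .
\end{align*}
If $x$ or $y$ is in $A$, the same holds without the last term. Also $P(\tilde\psi=1)=P(A)+\mu$. Together with (\ref{eq:piece}), this shows that $\tilde\psi\in\mathcal C$. By maximality $\tilde\psi\notin\mathcal C_0$, so (a) gives $P(A)+\mu>2\delta$. Thus $\mu\ge\delta$ and $P(A)\le\delta\mu\le\gamma\mu$. Finally,
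\begin{align*}
\En(G)\le P(A^c)\En'(G_j)+P(A)\le76\gamma\mu .
\end{align*}
\end{enumerate}
This proves (\ref{eq:G1}).
\end{proof}

\begin{theorem}\label{thm:burn}
There are universal constants $c,C>0$ with the following property. Suppose that Assumption \ref{ass} holds with $\log2\le\kappa\le cd$, and let $\log d\le\beta\le d$. Then for every $n\ge0$,
\begin{align}\label{eq:burn}
\sup_{\nu\le e^{6\beta}P}\KL(\nu K^n|P)\ge c\beta e^{-C\kappa n/d}-C .
\end{align}
Consequently $T(e^{6\beta})\ge c\,d(\log\beta-C)/\kappa$, after adjusting the constants.
\end{theorem}

\begin{proof}
We may assume $\beta\ge4$ and $76\gamma\le1/2$, where $\gamma=24\kappa/d$. Relative entropy decreases along the chain, so we may also assume that $n$ is even. Let $G$ be as in Proposition \ref{prop:G}. We choose the initial law by thresholding a Gaussian projection of $G$, a rounding device from spectral graph theory; see for example \citet{LRTV}.
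\begin{enumerate}
\item[(a)] Put $\nu_0=\|G\|P/P(\|G\|)\le e^{2\beta}P$ and $u=G/\|G\|$. Let $q$ be the standard normal measure of $[\sqrt\beta,2\sqrt\beta]$, so that $q\ge e^{-3\beta}$. Let $\varphi=N_l(0,I_l)$. Give $(X_0,\omega)$ the law
\begin{align*}
q^{-1}1_{\{\sqrt\beta\le\langle\omega,u(x)\rangle\le2\sqrt\beta\}}\,\nu_0(\dif x)\varphi(\dif\omega),
\end{align*}
and run the chain from $X_0$ with independent randomness. Then $\omega=\xi u(X_0)+Z$. Here $\xi\in[\sqrt\beta,2\sqrt\beta]$ is independent of the chain and, given $\xi$ and the chain, $Z$ is standard normal on $u(X_0)^\perp$. Let $\nu_\omega$ be the conditional law of $X_0$ given $\omega$.

\item[(b)] Put $r=(1-76\gamma)^n\ge e^{-152\gamma n}$. By (\ref{eq:G1}) and Jensen's inequality for the spectral measure,
\begin{align*}
P(\langle G,K^nG\rangle)\ge rP(\|G\|^2)\ge r\mu .
\end{align*}
Hence
\begin{align*}
\E\langle\omega,G(X_n)\rangle=\E[\xi]\,\frac{P(\langle G,K^nG\rangle)}{P(\|G\|)}\ge\frac{\sqrt\beta\,r}{75}.
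\end{align*}
Let $X'\sim P$ be independent of everything else, and let $0\le s\le\beta/2$. Integrating over $Z$ and then using (\ref{eq:G2}),
\begin{align*}
\E\exp\bigl(s\beta^{-1/2}\langle\omega,G(X')\rangle\bigr)\le e^{s^2/(2\beta)}\cdot151\,e^{256s^2/\beta}.
\end{align*}
Now $\E[\KL(\nu_\omega K^n|P)]$ is the relative entropy of the law of $(\omega,X_n)$ with respect to that of $(\omega,X')$. By the variational principle, it is at least $sr/75-257s^2/\beta-\log151$. Taking $s=\beta r/(2\cdot75\cdot257)$ gives
\begin{align}\label{eq:avg}
\E[\KL(\nu_\omega K^n|P)]\ge c\beta r^2-C .
\end{align}

\item[(c)] Let $w(\omega)=\nu_0(\sqrt\beta\le\langle\omega,u\rangle\le2\sqrt\beta)$. The law of $\omega$ is $q^{-1}w\varphi$, and $\nu_\omega\le e^{2\beta}P/w(\omega)$. If $w(\omega)\ge qe^{-\beta}$, then $\nu_\omega\le e^{6\beta}P$. The remaining $\omega$ contribute at most
\begin{align*}
\int_{\{w<qe^{-\beta}\}}\frac wq\Bigl(2\beta+\log\frac1w\Bigr)\dif\varphi\le6\beta e^{-\beta}\le1
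\end{align*}
to the left-hand side of (\ref{eq:avg}), because the integrand increases with $w$.
\end{enumerate}
Thus the supremum in (\ref{eq:burn}) is at least $c\beta r^2-C-1$.
\end{proof}

Theorem \ref{thm:intro}(i) follows with $\kappa=\log2$ and $\beta=d/6$, since the relative entropy never exceeds $d$.

\subsection{Algorithms that attain the bounds}\label{sec:attain}

Let $P=N_d(0,I_d)$ and $0<\rho<1$, and consider the autoregressive kernel
\begin{align}\label{eq:ar}
K(x,\cdot)=N_d(\rho x,(1-\rho^2)I_d),\qquad\kappa=I(X_0;X_1-X_0)=\frac d2\log\frac2{1+\rho}.
\end{align}
Its eigenvalues are $\rho^j$, and those with $j\le k$ have total multiplicity $\binom{d+k}k$. So the first inequality of Theorem \ref{thm:spec}(i) is an equality. If $\kappa=o(d)$ and $k$ is fixed, then $1-\rho^k\sim4k\kappa/d$. Hence neither the level $4k\kappa/d$ nor the order $d^k$ in Theorem \ref{thm:spec}(ii) can be improved.

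This kernel can itself be run as a random-walk algorithm with many proposals. Say that $K$ has \emph{selection cost} at most $L$ if $X_1=X_0+W_J$, where $(W_1,W_2,\dots)$ is independent of $X_0$ and $\E\log J\le L$. An algorithm with $N$ candidates has cost at most $\log N$.

\begin{theorem}
Let $d\to\infty$.
\begin{enumerate}
\item[(i)] The infimum of $T(e^d)$ over all target densities and all RWM kernels is of order $d\log d$.
\item[(ii)] Let $L\to\infty$ and $L=o(d)$. Over all target densities and all reversible kernels of selection cost at most $L$, the supremum of $\mathrm{Gap}(K)$ is $(4+o(1))L/d$, and the infimum of $T(e^d)$ is of order $d\log d/L$. Both are achieved by the normal target with independent normal increments.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound is Theorem \ref{thm:burn}. For the upper bound one may use \citet{ALPW}, or the following example. Let $P$ be uniform on $[0,1]^d$, and let the increment change one random coordinate by a uniform variable on $[-1,1]$. With probability $1/2$ this coordinate is resampled, and otherwise nothing moves. Convexity and Han's inequality give
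\begin{align*}
\KL(\nu K|P)\le\Bigl(1-\frac1{2d}\Bigr)\KL(\nu|P).
\end{align*}
So $T(e^d)\le\lceil2d\log d\rceil$.

(ii) Comparing the law of $J$ with the law proportional to $j^{-1-1/L}$ gives $H(J)\le L+1+\log(1+L)$. Lemma \ref{lem:info} and Theorems \ref{thm:spec} and \ref{thm:burn} then bound the gap from above and the burn-in from below.

Conversely, take (\ref{eq:ar}) with $\kappa=L-1$, so that $1-\rho\sim4L/d$. The Gaussian logarithmic Sobolev inequality gives $\KL(\nu K|P)\le\rho^2\KL(\nu|P)$, and hence $T(e^d)=O(d\log d/L)$.

It remains to bound the cost, for which we use the Poisson representation of \citet{LE}. Let the $W_j$ be independent with law $\Gamma=N_d(0,2(1-\rho)I_d)$, which is the law of $X_1-X_0$. Let $\tau_1<\tau_2<\cdots$ be an independent unit Poisson process. Given $X_0=x$, let $g$ be the $\Gamma$-density of the displacement, and let $J$ minimise $\tau_j/g(W_j)$. The points $(\tau_j/g(W_j),W_j)$ form a Poisson process with intensity $\dif t\,g\,\dif\Gamma$. So $W_J$ has law $g\Gamma$, and $\eta=\tau_J/g(W_J)$ is an independent standard exponential variable. Given these two, $J-1$ is Poisson with mean at most $\eta g(W_J)$. Therefore
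\begin{align*}
\E\log J\le\E\log(1+g(W_J))\le\E\log g(W_J)+\E[1/g(W_J)]=\kappa+1=L .
\end{align*}
\end{proof}

Two restrictions in Theorem \ref{thm:burn} cannot be dropped.

First, the same reversible kernel must be used at every step. On $[0,1]^d$, let step $i$ add $U$ or $U-1$ to the $i$th coordinate, whichever stays in the cube, with $U$ uniform on $[0,1]$. Each step is reversible and has $\kappa=\log2$, yet the chain is exactly stationary after $d$ steps.

Second, relative entropy cannot be replaced by total variation under Assumption \ref{ass} alone. For the normal target, draw an independent sample with probability $1/d$ and stay put otherwise. This has $\kappa=\frac12\log2$ and mixes in total variation in $O(d)$ steps. It is not an RWM kernel, and we do not know whether every RWM kernel needs order $d\log d$ steps in total variation.

\appendix

\section{Gaussian smoothing}\label{sec:smooth}

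Let $X\sim P$ and $Z\sim N_d(0,I_d)$ be independent. Let $Y=X+\sqrt tZ$ have law $P_t$ and score $s_t$, and put $J_t=\E\|s_t(Y)\|^2$. If $\E\|X\|^2<\infty$, de Bruijn's identity \citep{Stam} states that
\begin{align}\label{eq:bruijn}
\frac{\dif}{\dif t}h(Y)=\frac12J_t\quad(t>0).
\end{align}
The next lemma collects standard facts. We include the proof because we need them without moment assumptions.

\begin{lemma}\label{lem:score}
Let $P$ and $\nu$ be probability measures on $\R^d$.
\begin{enumerate}
\item[(i)] $\E[s_t(Y)]=0$, $J_t\le d/t$ and $\E\|s_t(Y)\|^4\le3d^2/t^2$.
\item[(ii)] If $P$ has a density $p$, then $tJ_t\to0$ as $t\to0$.
\item[(iii)] $\int_0^\infty\nu_t(\|s_t^\nu-s_t\|^2)\,\dif t\le2\KL(\nu|P)$, where $s_t^\nu$ is the score of $\nu_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the density of $Y$ gives $\sqrt t\,s_t(Y)=-\E[Z|Y]$, which implies (i). For (ii),
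\begin{align*}
\E\|\E[Z|Y]\|\le\E\bigl[\|Z\|\,\|p(\cdot-\sqrt tZ)-p\|_{L^1}\bigr]\to0,
\end{align*}
and bounded fourth moments turn this into convergence in $L^2$.

For (iii), suppose first that both measures have bounded support. Integration by parts gives
\begin{align*}
\frac{\dif}{\dif t}\KL(\nu_t|P_t)=-\frac12\nu_t(\|s_t^\nu-s_t\|^2);
\end{align*}
see also \citet{Verdu}. The claim follows since $0\le\KL(\nu_t|P_t)\le\KL(\nu|P)$. In general, push both measures forward by the nearest-point map onto a large ball, which does not increase $\KL$. As the ball grows, the smoothed densities and their gradients converge pointwise, and Fatou's lemma applies.
\end{proof}

Now let $(X_0,X_1)$ be any pair of random vectors in $\R^d$. Independently, let $(Z_0,Z_1)$ be jointly normal, with standard marginals and $\E[Z_0Z_1^\top]=\rho I_d$, where $0\le\rho<1$. For $a_0,a_1>0$ put $Y_i=X_i+\sqrt t\,a_iZ_i$. Let $S_i$ be $a_i$ times the score of $Y_i$, evaluated at $Y_i$. Define
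\begin{align*}
b_i=\frac{a_i^{-1}-\rho a_{1-i}^{-1}}{1-\rho^2},\qquad v=\frac{a_0^2a_1^2(1-\rho^2)}{a_0^2+a_1^2-2\rho a_0a_1},\qquad\lambda_i=\frac{vb_i}{a_i},
\end{align*}
so that $\lambda_0+\lambda_1=1$. Also set
\begin{align*}
Q(U_0,U_1)=\E\langle U_0,U_1\rangle-\frac\rho2\bigl(\E\|U_0\|^2+\E\|U_1\|^2\bigr).
\end{align*}

\begin{lemma}\label{lem:stam}
Let $t>0$.
\begin{enumerate}
\item[(i)] If $X_0,X_1$ have finite second moments, then
\begin{align*}
\frac{\dif}{\dif t}\bigl\{\lambda_0h(Y_0)+\lambda_1h(Y_1)-h(Y_0|Y_1-Y_0)\bigr\}\le vb_0b_1\,Q(S_0,S_1).
\end{align*}
For $a_0=a_1=1$, the coefficient $vb_0b_1$ equals $1/(2(1+\rho))$.
\item[(ii)] Without any moment assumption, $Q(S_0,S_1)\le Q(\E[S_0|X_0],\E[S_1|X_1])$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $D=Y_1-Y_0$ and $j_i=\E\|S_i\|^2$. By (\ref{eq:bruijn}), $\frac{\dif}{\dif t}h(Y_i)=j_i/2$. Let $p$ be the joint density of $(Y_0,Y_1)$. The conditional score of $Y_0$ given $D$ is
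\begin{align*}
\sigma=(\nabla_{y_0}+\nabla_{y_1})\log p(Y_0,Y_1),
\end{align*}
and $\E[\sigma|Y_i]=S_i/a_i$.

Passing from $t$ to $t+\epsilon$ adds an independent copy of $\sqrt\epsilon(a_0Z_0,a_1Z_1)$. Given the difference of its two components, the first component is normal with covariance $\epsilon vI_d$. Conditioning also on this difference can only decrease entropy. So $h(Y_0|D)$ at time $t+\epsilon$ is at least $h(Y_0+\sqrt{\epsilon v}Z|D)$ at time $t$, with an independent standard normal $Z$. Applying (\ref{eq:bruijn}) conditionally on $D$,
\begin{align*}
\frac{\dif}{\dif t}h(Y_0|D)\ge\frac v2\E\|\sigma\|^2 .
\end{align*}
Now expand $\E\|\sigma-b_0S_0-b_1S_1\|^2\ge0$ and use $b_i+\rho b_{1-i}=1/a_i$. This gives
\begin{align*}
v\,\E\|\sigma\|^2\ge\lambda_0j_0+\lambda_1j_1-2vb_0b_1Q(S_0,S_1),
\end{align*}
and (i) follows.

(ii) Given $(X_0,X_1)$, the vector $R_i=S_i-\E[S_i|X_i]$ is a centred function of $Z_i$. Hence
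\begin{align*}
Q(S_0,S_1)=Q(\E[S_0|X_0],\E[S_1|X_1])+Q(R_0,R_1).
\end{align*}
By the inequality of \citet{Gebelein}, which follows in any dimension from the Hermite expansion, functions of $Z_0$ and of $Z_1$ have correlation at most $\rho$. So $Q(R_0,R_1)\le0$.
\end{proof}

\section{An entropy power inequality for dependent vectors}\label{sec:epi}

Write $\mathsf N(X)=e^{2h(X)/d}$. The maximal correlation of $X$ and $Y$ is the supremum of the correlations between real square integrable functions $f(X)$ and $g(Y)$. Entropy power inequalities for dependent vectors were obtained by \citet{Johnson}, \citet{AC} and \citet{MMR}, under other conditions or with other measures of dependence. The following one reduces to Shannon's inequality when $\rho=0$.

\begin{theorem}
Let $X,Y$ be random vectors in $\R^d$ with finite second moments, a joint density and finite joint entropy. Suppose that their maximal correlation $\rho$ satisfies $\rho<1$ and $\rho^2\le\min\{\mathsf N(X)/\mathsf N(Y),\mathsf N(Y)/\mathsf N(X)\}$. Then
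\begin{align*}
\mathsf N(X+Y)\ge\frac{e^{-2I(X;Y)/d}}{1-\rho^2}\Bigl(\mathsf N(X)+\mathsf N(Y)-2\rho\sqrt{\mathsf N(X)\mathsf N(Y)}\Bigr).
\end{align*}
Equality holds for the normal pair $(X,Y)=(-a_0Z_0,a_1Z_1)$.
\end{theorem}

\begin{proof}
Take $X_0=-X$, $X_1=Y$ and $a_i^2=\mathsf N(X_i)$ in Lemma \ref{lem:stam}. The hypothesis gives $b_0,b_1\ge0$. By part (ii) and the definition of $\rho$, we have $Q(S_0,S_1)\le0$. So the expression $g(t)$ in braces in part (i) is nonincreasing.

We have $h(Y_i)\ge\frac d2\log(2\pi eta_i^2)$. Linear regression and the Gaussian maximum entropy bound give $h(Y_0|Y_1-Y_0)\le\frac d2\log(2\pi etv)+o(1)$ as $t\to\infty$. Hence, for every $t>0$,
\begin{align*}
g(t)\ge\lambda_0h(X_0)+\lambda_1h(X_1)-\frac d2\log v .
\end{align*}
The conditioning argument in Lemma \ref{lem:stam} shows that $h(Y_0|Y_1-Y_0)\ge h(X_0|X_1-X_0)$. Since second moments are finite, $h(Y_i)\to h(X_i)$ as $t\to0$. It follows that $h(X|X+Y)\le\frac d2\log v$. This is the assertion, because
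\begin{align*}
h(X|X+Y)=h(X)+h(Y)-I(X;Y)-h(X+Y).
\end{align*}
For the normal pair, $e^{-2I(X;Y)/d}=1-\rho^2$, and both sides equal $2\pi e(a_0^2+a_1^2-2\rho a_0a_1)$.
\end{proof}

\end{document}
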